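# The Saturation Order of the Softmax Partition of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Liao approximate an $\alpha$-Hölder function of $d$ variables, $\alpha\le 1$, by a softmax-weighted average of $O(\varepsilon^{-d/\alpha})$ of its values, and they implement this average with a two-block Transformer. This paper determines how far that principle extends. We allow arbitrary affine attention scores, which the same Transformer implements. For every $\alpha>0$, the worst-case number of tokens needed for uniform error $\varepsilon$ is then
$$\Theta\big(\varepsilon^{-d/\alpha}+\varepsilon^{-(d-1)/4}\big).$$
Thus the count $\varepsilon^{-d/\alpha}$ persists exactly up to smoothness $4d/(d-1)$, beyond the second-order limit of positive linear methods. The construction has polynomially bounded weights. The lower bound allows arbitrary weights, and a single quartic polynomial forces its second term. We also show that the original Gaussian weights cannot pass smoothness two, that the threshold $4d/(d-1)$ reappears in regression, and that on manifolds the optimal exponent depends on the embedding.

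## 1 Introduction

Attention is the component that distinguishes Transformers from earlier neural networks. An attention head returns a convex combination of its values, and a basic theoretical question is how accurately such an average can reproduce a function.

The approximation theory of Transformers began with universality [2]. It now includes rates on manifolds [3], rates for higher smoothness [4], and capacity lower bounds [5]. Many constructions leave most of the work to the feed-forward layers. Shi and Liao [1] instead place it in one attention head. Their Softmax partition of unity (POU) is
$$\hat g(x)=\sum_{i=1}^N\beta_i(x)\,g(c_i),\qquad \beta_i(x)=\frac{e^{-M|x-c_i|^2}}{\sum_k e^{-M|x-c_k|^2}}. \tag{1}$$
The term $|x|^2$ cancels, so the scores are affine in $x$. For $\alpha\in(0,1]$ they obtain error $O(N^{-\alpha/d})$, both on the cube and on manifolds.

Classical results suggest that there is little room for improvement. Positive linear operators typically saturate at second order [7]. In the hard-attention limit one gets piecewise constants on convex cells, which saturate at $N^{-2/(d+1)}$ [9]. Neither result applies to a softmax head whose scores are chosen for the target.

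We find the optimal rate for such heads. The obstruction is a curved hypersurface on which the target attains its minimum or maximum. Our contributions are the following.

- **The exact saturation order.** Softmax averages of $N$ target values have worst-case error of order $N^{-\min\{\alpha/d,\,4/(d-1)\}}$, with no logarithmic gap (Theorem 1). The Gaussian weights (1) cannot beat $N^{-2/d}/\log(2N)$, whatever the centers and the scale (Proposition 1).

- **A statistical threshold.** For heads with values in the label range and the usual model size, least squares is nearly minimax optimal when $\alpha\le 4d/(d-1)$. Above this threshold, every estimator in the class loses a power of the sample size (Theorem 2).

- **Dependence on the embedding.** The upper bound holds on every smooth closed manifold. It is sharp for some embeddings of the torus and can be beaten by a power for others (Theorem 3).

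Section 2 defines the model. Section 3 treats Euclidean domains and Section 4 treats manifolds. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in Appendices A–C.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. For $\alpha>0$ put $m=\lceil\alpha\rceil-1$ and
$$\|D^kg(x)\|=\max_{|e|=1}|\partial_e^kg(x)|,\qquad [g]_\alpha=\sup_{x\ne y}\frac{\|D^mg(x)-D^mg(y)\|}{|x-y|^{\alpha-m}}.$$
The norm $\|g\|_\alpha$ is the larger of $[g]_\alpha$ and $\sup_{x,\,k\le m}\|D^kg(x)\|$. Its unit ball on $\mathbb R^d$ is $\mathcal H^\alpha$. We use the standard interpolation inequality $\|g\|_\alpha\le C(\|g\|_\infty+[g]_\alpha)$ on $\mathbb R^d$ and on fixed cubes. Positive constants $c,C$ depend only on $d$, $\alpha$ and constants fixed in the statement at hand. Finally,
$$\alpha^*=\frac{4d}{d-1}\quad(\alpha^*=\infty\text{ if }d=1),\qquad \kappa=\frac{d}{\min\{\alpha,\alpha^*\}}=\max\Big\{\frac d\alpha,\frac{d-1}4\Big\}.$$

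## 2 Transformer architecture and softmax averages

**Definition 1 (Softmax Average).** A softmax average with $N$ terms is a function
$$f(x)=\sum_{i=1}^N v_i\beta_i(x),\qquad \beta_i(x)=\frac{e^{\ell_i(x)}}{\sum_k e^{\ell_k(x)}},\qquad \ell_i(x)=\langle a_i,x\rangle+b_i .$$
The $\ell_i$ are its *scores*, the $v_i$ are its *values*, and $\max_i\max\{|a_i|,|b_i|\}$ is its *magnitude*. It *samples* $g$ if each $v_i$ equals $g(c_i)$ for some $c_i$ in the domain of $g$. We write $N(g,\varepsilon)$ for the least number of terms in a softmax average that samples $g$ and is within $\varepsilon$ of $g$ on $[0,1]^d$.

This is (1) with the scores untied from the sample points. In effect, the only remaining constraint is that the values lie in the range of $g$. A constraint of this kind is automatic when a probability is modeled as the attention mass on a set of tokens, since all values are then $0$ or $1$.

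The extra freedom requires no change of architecture.

**Lemma 1 (Transformer Realization; [1, Lemmas 4–8]).** *Let $f$ be a softmax average with $N\ge2$ terms whose magnitude and absolute values are at most $\Lambda\ge1$, and let $0<\delta<1$. Then $f$ is within $\delta$, on $[0,1]^d$, of a two-block Transformer with:*

- *$P=N$ tokens, sinusoidal positional encodings and embedding dimension $d+4$;*
- *$P+2$ heads in the first block, one head in the second, and feed-forward width $2d+8$;*
- *$O(N)$ parameters, each bounded by a polynomial in $N$, $\Lambda$ and $\log(1/\delta)$.*

Indeed, the cited lemmas are stated for arbitrary affine scores. With key scale $M_1$, the first block reproduces the scores and values up to $CN\Lambda e^{-cM_1/N^2}$, and the second block forms their softmax average.

We call a magnitude *polynomial* if it is at most $C\varepsilon^{-C}$.

## 3 Learning on Euclidean domains

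### 3.1 Approximation of Hölder functions

We first show that optimizing the centers and the scale in (1) does not overcome second-order saturation.

**Proposition 1 (Saturation of Gaussian Weights).** *Let $g(x)=|x-x_*|^2$, where $x_*$ is the center of $[0,1]^d$. For all $c_1,\dots,c_N\in\mathbb R^d$ and all $M>0$, the approximation (1) satisfies*
$$\sup_{[0,1]^d}|\hat g-g|\ge \frac{c\,N^{-2/d}}{\log(2N)} .$$

The proof is in Appendix B.1. General affine scores go further, and our main theorem says how far.

**Theorem 1 (Sharp Softmax POU Approximation).** *Let $d\ge1$ and $\alpha>0$. For $0<\varepsilon\le1/2$,*
$$c\,\varepsilon^{-\kappa}\le\sup_{g\in\mathcal H^\alpha}N(g,\varepsilon)\le C\,\varepsilon^{-\kappa}.$$
*The upper bound is attained with polynomial magnitude. If $d\ge2$, there is one function $g_*\in\mathcal H^\alpha$, equal to a quartic polynomial on the cube, with $N(g_*,\varepsilon)\ge c\,\varepsilon^{-(d-1)/4}$ for all such $\varepsilon$.*

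With Lemma 1, this extends [1, Theorem 1] from $\alpha\le1$ to $\alpha\le\alpha^*$. The architecture, the parameter count $O(\varepsilon^{-d/\alpha})$ and the principle of averaging target values are all kept. No larger range is possible under that principle.

In Theorem 1, sample points may lie outside the cube. Forbidding this does not change the exponent.

**Corollary 1 (Samples Inside the Cube).** *Let $g$ be defined only on $[0,1]^d$, with $\|g\|_\alpha\le1$ there. Then $N(g,\varepsilon)\le C\varepsilon^{-\kappa}\log^d(1/\varepsilon)$, with polynomial magnitude. The lower bounds of Theorem 1 remain valid.*

The lower bounds apply to any nonnegative combination of $N$ log-concave functions. They therefore also cover averages of several heads with $N$ terms in total.

They are not bounds on the whole Transformer class. If the values may leave the range of $g$ by a fixed amount, then $O(\varepsilon^{-d/\alpha})$ terms suffice for every $\alpha$: apply Lemma 3 to $g+2$, and compare [10]. Theorem 1 identifies the smoothness at which leaving the range becomes necessary.

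*Proof sketch of Theorem 1.* The details are in Appendices B.2–B.4.

**Lower bound (Lemma 6).** Each $\beta_i$ has convex superlevel sets. Take a target that vanishes to second order on a paraboloid. The approximant must be small on this surface and several times larger at distance $t\asymp\sqrt\varepsilon$ outside it. A convex set that avoids the surface can cover a piece of the outer parallel surface of diameter only $O(\sqrt t)$. A measure version of this observation forces $t^{-(d-1)/2}$ terms.

**Away from the extreme values (Lemma 3).** Bernstein basis polynomials in logistic coordinates are softmax weights. They give arbitrarily high order with positive values wherever the target is comparable to a positive constant.

**Near the extreme values (Lemma 4).** On a cube of side $r$, the sublevel sets of a nonnegative $C^4$ function at heights at least $r^4$ are convex, up to a constant factor in the height. They can therefore be separated by affine gates.

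**Aggregation (Lemmas 2 and 5).** We peel off these sublevel sets while refining the cubes. After a normalization, only $O(r^{1-d})$ cubes of side $r$ need refinement, and the process ends at $r\asymp\varepsilon^{1/4}$ when $\alpha\ge4$. The whole decision tree collapses into a single softmax. ∎

### 3.2 Generalization analysis

Let $\mathcal P_\alpha$ be the set of distributions $\rho$ on $[0,1]^d\times[0,1]$ whose regression function $f_\rho$ is the restriction of some $g\in\mathcal H^\alpha$ with $0\le g\le1$. As in [1], the input marginal is arbitrary, and $\|\cdot\|_\rho$ is its $L^2$ norm.

Let $\mathcal F_N$ consist of the softmax averages with at most $N$ terms, values in $[0,1]$ and magnitude at most $(2N)^A$. Here $A=A(d,\alpha)$ is a sufficiently large constant. Let $f_{\mathcal S}$ minimize the empirical squared loss over $\mathcal F_N$ on $n\ge2$ independent samples. The minimax rate is $n^{-2\alpha/(2\alpha+d)}$ [16].

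**Theorem 2.** *Let $N=\lceil n^{d/(2\alpha+d)}\rceil$. If $\alpha\le\alpha^*$, then*
$$\sup_{\rho\in\mathcal P_\alpha}\mathbb E\|f_{\mathcal S}-f_\rho\|_\rho^2\le C\,n^{-\frac{2\alpha}{2\alpha+d}}\log n .$$
*If $\alpha>\alpha^*$, then*
$$c\,n^{-\frac{2\alpha^*}{2\alpha+d}}\le\sup_{\rho\in\mathcal P_\alpha}\mathbb E\|f_{\mathcal S}-f_\rho\|_\rho^2\le C\,n^{-\frac{2\alpha^*}{2\alpha+d}} .$$
*The lower bound holds for every estimator taking values in $\mathcal F_N$, even if the magnitude constraint is removed.*

The proof is in Appendix C.

## 4 Approximation on Riemannian manifolds

Let $\mathcal M\subset[0,1]^{\bar d}$ be a compact $C^\infty$ submanifold of dimension $d$ without boundary. Define the Hölder ball $\mathcal H^\alpha(\mathcal M)$ by a fixed finite atlas. Scores are now affine in the ambient coordinates. In $N(g,\varepsilon)$, both the error and the sample points are taken on $\mathcal M$. Constants may depend on $\mathcal M$.

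**Theorem 3 (Softmax POU on Manifolds).** *Let $\alpha>0$ and $0<\varepsilon\le1/2$.*

1. *Every $g\in\mathcal H^\alpha(\mathcal M)$ satisfies $N(g,\varepsilon)\le C\varepsilon^{-\kappa}$, with polynomial magnitude.*
2. *If $\mathcal M$ contains a nonempty open subset of an affine $d$-plane, then $\sup_gN(g,\varepsilon)\ge c\,\varepsilon^{-\kappa}$.*
3. *There is an embedding of the $d$-torus, depending on $\alpha$, for which $\sup_gN(g,\varepsilon)\le C_\theta\,\varepsilon^{-d/\alpha-\theta}$ for every $\theta>0$.*

The torus also has embeddings with a flat piece. So for $\alpha>\alpha^*$, two embeddings of the same manifold have different optimal exponents. The embedding in part 3 uses Fourier features, which let affine scores follow curved level sets. The proof is in Appendix B.5.

## 5 Related work and discussion

| Weights | Values | Error for very smooth targets |
|---|---|---|
| Hard attention [9] | arbitrary | at best $N^{-2/(d+1)}$ |
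| Gaussian weights (1) | samples | $O(N^{-1/d})$ in [1]; at best $N^{-2/d}/\log(2N)$ by Proposition 1 |
| **Affine scores (this work)** | **samples** | $\Theta(N^{-4/(d-1)})$ for $d\ge2$ |
| Affine scores [10] | unconstrained experts | $O(N^{-\alpha/d})$ for every $\alpha$ |

**Approximation by softmax averages.** Formula (1) is a form of Shepard's method [6]. On grids it is closely related to Gaussian quasi-interpolation [8]. Zeevi, Meir and Maiorov [10] obtain Sobolev rates for softmax-gated mixtures without a range constraint. Calafiore, Gaubert and Possieri [11] prove universality for subtraction-free expressions in positive exponential sums, without rates. They also note that $(x_1-x_2)^2$ has no exact subtraction-free form. We know of no earlier determination of the optimal rate under a range constraint.

**Origins of the techniques.** The scale function in Appendix B.4 comes from the decomposition of nonnegative functions by Fefferman and Phong [12]. Their theorem that nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions suggested Lemma 4, which we prove directly. Splitting lines at zeros of derivatives, as in Lemma 5, is familiar from work on Glaeser inequalities [13]. Gluing exponential sums with large tilts is a standard device of tropical geometry (see [11]), and our Voronoi gates are the weights of [1]. The exponent $(d-1)/2$ in the lower bound is the classical one for approximating convex surfaces by polytopes [14].

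## 6 Conclusion

A softmax head that averages target values attains the rate $N^{-\alpha/d}$ exactly when $\alpha\le4d/(d-1)$. Passing smoothness two requires scores other than those of (1). Passing $4d/(d-1)$ requires values outside the range of the target or nonlinear input features. We leave open whether the logarithm in Corollary 1 can be removed, and what the threshold is when several outputs share one head.

## References

[1] Z. Shi and W. Liao. Learning theory of Transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.

[2] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

[3] A. Havrilla and W. Liao. Understanding scaling laws with statistical and approximation theory for Transformer neural networks on intrinsically low-dimensional data. NeurIPS, 2024.

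[4] Y. Lai and D. Sun. Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.

[5] X. He, Y. Jiao, X. Lu and J. Z. Yang. Approximation error upper and lower bounds for Hölder class with Transformers. arXiv:2605.07463, 2026.

[6] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. Proc. ACM National Conference, 1968.

[7] P. P. Korovkin. *Linear Operators and Approximation Theory.* Hindustan, 1960.

[8] V. Maz'ya and G. Schmidt. *Approximate Approximations.* AMS, 2007.

[9] O. Davydov. Approximation by piecewise constants on convex partitions. J. Approx. Theory 164, 2012.

[10] A. Zeevi, R. Meir and V. Maiorov. Error bounds for functional approximation and estimation using mixtures of experts. IEEE Trans. Inform. Theory 44, 1998.

[11] G. Calafiore, S. Gaubert and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. arXiv:1905.08503.

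[12] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA 75, 1978.

[13] M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. arXiv:1107.2694.

[14] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.

[15] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 1973.

[16] C. J. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1982.

## A Proof of preliminary results

### A.1 Gluing softmax averages

Given finitely many affine functions $L_j$, called *gates*, say that $j$ is *live* at $x$ if $L_j(x)\ge\max_kL_k(x)-1$.

**Lemma 2 (Gluing).** *Let $f_j$ be softmax averages with $N$ terms in total and with values in an interval of length $V$. Suppose that on a set $\Omega$ their scores are bounded by $\Lambda$, and the gates $L_j$ by $R$, in absolute value. Let $0<\zeta\le V$ and $T=2\Lambda+\log(NV/\zeta)$.*

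*Then there is a softmax average $f$ with the same $N$ values whose scores are bounded by $\Lambda+RT$ on $\Omega$. At each $x\in\Omega$, the number $f(x)$ is within $\zeta$ of a convex combination of the live $f_j(x)$.*

*Proof.* Add $TL_j$ to each score of $f_j$ and pool all terms. If $B_j$ is the denominator of $f_j$, the result is $f=\sum_jw_jf_j$, with weights $w_j$ proportional to $e^{TL_j}B_j$. Comparing with a maximal gate shows that the indices that are not live have total weight at most $Ne^{2\Lambda-T}=\zeta/V$. Moving this weight to a live index changes $f(x)$ by at most $\zeta$. ∎

The *Voronoi gates* with centers $p_j$ and *margin* $\omega$ are the affine functions $L_j(x)=(|x-p_1|^2-|x-p_j|^2)/\omega^2$. For these gates, $j$ is live exactly when
$$|x-p_j|^2\le\min_k|x-p_k|^2+\omega^2. \tag{2}$$
If the centers form a product grid, then (2) implies the corresponding inequality in each coordinate.

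### A.2 Approximation away from zero

**Lemma 3.** *Fix $c_0,C_0,\theta>0$. Let $F$ be defined on $[-1,1]^d$, with $|F|\le C_0$ and $[F]_\alpha\le b$, where $0<b\le C_0$. For $0<\eta\le1$ there is a softmax average with at most*
$$C\big(\eta^{-\theta}+(b/\eta)^{d/\alpha}\big)$$
*terms, values in $(0,C]$ and magnitude at most $C\eta^{-C}$, whose error on $\{F\ge c_0\}$ is at most $C\eta$.*

*Proof.* By interpolation, $\|F\|_\alpha\le C$. Fix an integer $\nu\ge d/\theta$. Let $F(y)\ge c_0$, and let $p$ be the Taylor polynomial of $F$ of degree $m$ at $y$. For $\lambda\ge1$ introduce the coordinates
$$z_i=\frac{e^{\lambda(x_i-y_i)}}{1+e^{\lambda(x_i-y_i)}},\qquad\text{so that}\qquad x_i-y_i=\frac1\lambda\log\frac{z_i}{1-z_i}.$$
Let $q(z)$ be the Taylor polynomial of $p(x(z))$ of degree $\nu$ at $z=(\frac12,\dots,\frac12)$. All coefficients of $q-F(y)$ are $O(1/\lambda)$. Expand $q$ in the Bernstein basis:
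$$q(z)=\sum_{k\in\{0,\dots,\nu\}^d}v_k\prod_i\binom\nu{k_i}z_i^{k_i}(1-z_i)^{\nu-k_i}.$$
Then $v_k=F(y)+O(1/\lambda)$. We fix $\lambda$ so large that all $v_k\ge c_0/2$.

The basis functions are the softmax weights of the scores $\lambda\langle k,x-y\rangle+\sum_i\log\binom\nu{k_i}$. Thus $f_y(x)=q(z(x))$ is a softmax average with $(\nu+1)^d$ terms and bounded magnitude. The difference $f_y-p$ has bounded derivatives of order $\nu+1$ on the cube, and its derivatives of order at most $\nu$ vanish at $y$. Hence
$$|f_y(x)-F(x)|\le C\big(|x-y|^{\nu+1}+b|x-y|^\alpha\big).$$

Put $h=\min\{\eta^{1/(\nu+1)},(\eta/b)^{1/\alpha}\}$. Let $y$ range over a maximal $h$-separated subset of $\{F\ge c_0\}$, which has at most $Ch^{-d}$ points. Glue the $f_y$ with Voronoi gates of margin $h$ and with $\zeta=\eta$. At any point of $\{F\ge c_0\}$, the live centers are within $2h$. This gives the claim. ∎

### A.3 Sublevel sets of positive functions

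In the rest of Appendix A, let $\alpha>1$ and $\sigma=\min\{\alpha,4\}$. We use two conditions on a function $G:\mathbb R^d\to(0,\infty)$.

- **(N1)** $[G]_\alpha\le1$, and $\|D^kG(0)\|\le1$ for $0\le k\le m$.
- **(N2)** There are $q\in\{0,\dots,m\}$ and unit vectors $e_1,\dots,e_d$ such that $|\det(e_1,\dots,e_d)|\ge c_0$ and $|\partial_{e_i}^qG|\ge c_0$ on $[-1,1]^d$ for all $i$.

Condition (N1) bounds $\|G\|_\alpha$ on every fixed ball. For $r\le1$, an *$r$-cube* is a closed cube in $[-1,1]^d$ with side between $r$ and $2r$.

**Lemma 4 (Approximate Convexity).** *Assume (N1). Let $S$ be an $r$-cube, let $\gamma\ge r^\sigma$, and suppose $\min_SG\le\gamma$. Put*
$$H=\operatorname{conv}\{x\in S:G(x)\le2\gamma\}.$$
*Then $H$ contains a cube of side $cr^\sigma$. Moreover, there is a parallelepiped $K=\{\max_{i\le d}|\xi_i|\le1\}$, with affine $\xi_i$, such that*
$$H\subset\operatorname{int}K,\qquad |K|\le C|H|,\qquad \operatorname{diam}K\le Cr,$$
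*and $G\le C\gamma$ on $3K=\{\max_i|\xi_i|\le3\}$.*

*Proof.* The first claim holds because $G$ is Lipschitz on $S$.

Let $p$ be the Taylor polynomial of $G$ of degree $\min\{m,3\}$ at the center of $S$. On any fixed dilate of $S$ we have $|G-p|\le Cr^\sigma$. For $x,y\in S$, interpolate the cubic $t\mapsto p(x+t(y-x))$ at the nodes $-1,0,1,2$. For $t\in[0,1]$, the Lagrange weights of the two outer nodes are
$$-\tfrac16t(1-t)(2-t)\le0\qquad\text{and}\qquad-\tfrac16t(1-t)(1+t)\le0 .$$
The two inner weights are nonnegative, with sum at most $9/8$. Since $G>0$ at the outer nodes,
$$G(x+t(y-x))\le\tfrac98\max\{G(x),G(y)\}+Cr^\sigma .$$
By Carathéodory's theorem, $d$ applications of this inequality give $G\le C\gamma$ on $H$. Therefore $|p|\le C\gamma$ on $H$.

John's theorem provides an ellipsoid $E$ with $E\subset H\subset dE$, where dilations are about the center of $E$. Let $K$ be the box circumscribed about $2dE$ along its axes. The inclusion, volume and diameter claims follow, and $3K\subset6d^{3/2}E$. Equivalence of norms on cubic polynomials, after an affine change of variables, gives $\sup_{3K}|p|\le C\sup_E|p|\le C\gamma$. Hence $G\le C\gamma$ on $3K$. ∎

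**Lemma 5 (Counting Oscillating Cubes).** *Assume (N1) and (N2).*

1. *Every $r$-cube $S$ satisfies $\max_SG\ge cr^\alpha$.*
2. *In a family of $r$-cubes that covers no point more than $3^d$ times, at most $Cr^{1-d}$ cubes satisfy $\max_SG>2\min_SG$.*

*Proof.* Take a $q$-th finite difference of $G$ inside $S$, in direction $e_1$ and with step $cr$. Its absolute value is at least $cr^q\ge cr^\alpha$ and at most $2^q\max_SG$. This proves part 1.

For part 2, we first show that
$$\big|\{x\in[-1,1]^d:|\nabla G(x)|\ge\lambda G(x)\}\big|\le C/\lambda\qquad(\lambda>0). \tag{3}$$
Let $\phi$ be the restriction of $G$ to a chord of $[-1,1]^d$ parallel to some $e_i$. Let $Z$ consist of the endpoints of the chord and the zeros of $\phi',\dots,\phi^{(q-1)}$. By Rolle's theorem, $Z$ has at most $q^2+2$ points. Fix $t\notin Z$ and put $\delta=\operatorname{dist}(t,Z)$. We claim that
$$|\phi'(t)|\le C\phi(t)/\delta. \tag{4}$$
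This is immediate if $q=0$.

If $q\ge1$, let $I_j$ be the open interval with center $t$ and radius $2^{j-q}\delta$. We show by downward induction that $|\phi^{(j)}|$ varies by a bounded factor on $I_j$. For $j=q$ this follows from (N1) and (N2). Suppose it holds for $j+1$, and put $a=|\phi^{(j+1)}(t)|$. On $I_{j+1}$ the function $\phi^{(j)}$ has no zero and is monotone, with slope comparable to $a$ in absolute value. So on $I_j$ its absolute value is at least $ca\delta$ and its oscillation is at most $Ca\delta$. This completes the induction, and the step $j=0$ gives (4).

By (4), the set where $|\phi'|\ge\lambda\phi$ has length at most $C/\lambda$. Since $|\nabla G|\le C\max_i|\partial_{e_i}G|$, Fubini's theorem gives (3).

Now suppose $\max_SG>2\min_SG$. Rescale $S$ to the unit cube and divide $G$ by $\max_SG$. By part 1 and interpolation, the resulting function has bounded $C^\alpha$ norm. Its oscillation exceeds $1/2$, so its gradient has norm at least $c$ at some point. Because $\alpha>1$, a comparable bound holds on a fixed fraction of the cube. Thus $|\nabla G|\ge cG/r$ on a subset of $S$ of volume $cr^d$. By (3) and bounded overlap, there are at most $Cr/r^d$ such cubes. ∎

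## B Proof of approximation results

### B.1 Gaussian weights: proof of Proposition 1

Translate so that $x_*=0$. Let $\varepsilon>0$ bound the error. We may assume $\varepsilon\le1/256$.

**Step 1: The scale must be large.** Put $Z(x)=\sum_ie^{2M\langle x,c_i\rangle-M|c_i|^2}$. Since $\hat g=\sum_i\beta_i|c_i|^2$, Jensen's inequality gives $|\nabla\log Z|\le2M\sqrt{\hat g}$. The function $\hat gZ$ is an exponential sum with nonnegative coefficients, so by Cauchy–Schwarz,
$$\hat g(x)^2Z(x)^2\le\hat g(0)\,\hat g(2x)\,Z(0)Z(2x).$$
Take $|x|=4\sqrt\varepsilon$. Then $\hat g(0)\le\varepsilon$, $\hat g(x)\ge15\varepsilon$, and $\hat g\le65\varepsilon$ on the segment $[0,2x]$. It follows that $225/65\le e^{16\sqrt{65}\,M\varepsilon}$, and hence $M\ge1/(129\varepsilon)$.

**Step 2: The centers must be dense.** Put
$$\eta=\varepsilon+\frac{\log N}M\le C\varepsilon\log(2N),\qquad \delta(x)=\min_i|x-c_i|,\qquad\Psi(x)=-\frac1M\log\sum_ie^{-M|x-c_i|^2}.$$
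Then $\delta^2-\eta\le\Psi\le\delta^2$. We have $\log\beta_i=M\Psi-M|x-c_i|^2$ and $\nabla\Psi=2\sum_i\beta_i(x-c_i)$. Therefore
$$\hat g(x)-|x|^2=\Psi(x)-\langle x,\nabla\Psi(x)\rangle-\frac1M\sum_i\beta_i\log\beta_i .$$
So $|\Psi-\langle x,\nabla\Psi\rangle|\le\eta$ on the cube. Integrating the derivative of $\Psi(tx)/t$ over $t\in[\frac12,1]$ gives $|\Psi(x)-2\Psi(x/2)|\le\eta$. Consequently,
$$|\delta(x)^2-2\delta(x/2)^2|\le3\eta\quad\text{on the cube}. \tag{5}$$

Since $\hat g(0)\le\varepsilon$, some center has norm at most $1/16$. Thus for $|x|\le1/8$ the nearest center $c_i$ lies in the cube. Applying (5) at $c_i$ gives $\delta(c_i/2)\le\sqrt{3\eta/2}$, so $\delta(x/2)\le\delta(x)/2+\sqrt{3\eta/2}$. Applying (5) at $x$ now gives
$$\delta(x)\le\delta(x)/\sqrt2+2\sqrt{3\eta}.$$
Hence $N$ balls of radius $12\sqrt\eta$ cover a ball of radius $1/8$. This forces $\eta\ge cN^{-2/d}$. ∎

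### B.2 Lower bounds in Theorem 1

**Lemma 6.** *Let $\mu_+,\mu_-$ be finite measures such that $\mu_+(K)\le A\mu_-(K)+b$ for every convex Borel set $K$. Then every softmax average $f$ with at most $N$ terms and nonnegative values satisfies*
$$\int\min\{f,T\}\,d\mu_+\le A\int f\,d\mu_-+NbT\qquad(T>0).$$

*Proof.* The function $\log\beta_i=\ell_i-\log\sum_ke^{\ell_k}$ is concave, so the sets $\{v_i\beta_i>t\}$ are convex. Apply the hypothesis to these sets and integrate over $0<t<T$. Then sum over $i$, using $\min\{f,T\}\le\sum_i\min\{v_i\beta_i,T\}$. ∎

Both targets below are nonnegative on $\mathbb R^d$, so all their samples are nonnegative.

**Step 1: The term $\varepsilon^{-(d-1)/4}$.** Let $d\ge2$, and write $x=(y,x_d)$. Put $\psi(y)=\frac12+|y|^2$ and $Y=[0,1/(2\sqrt d)]^{d-1}$. Using a nonnegative cutoff and a small constant $c_*$, choose $g_*\in\mathcal H^\alpha$ with $0\le g_*\le1$ and
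$$g_*(x)=c_*\,(x_d-\psi(y))^2\quad\text{on }[0,1]^d .$$
For $0<t\le1/2$ and $y$ uniform on $Y$, let $\mu_+$ be the law of $(y,\psi(y)-t)$. Let $\mu_-$ be the law of $(y,\psi(y))$.

Given a convex set $K$, let $Y_+$ and $Y_-$ be the sets of $y\in Y$ for which these respective points lie in $K$. Suppose $y_0\in Y_+$. Let $y\in Y_+$ satisfy $s=|y-y_0|>2\sqrt t$. The chord joining the corresponding two points lies in $K$. Above $y_0+\lambda(y-y_0)$, its height over the graph of $\psi$ is $\lambda(1-\lambda)s^2-t$. This vanishes at
$$\lambda(s)=\tfrac12\big(1+\sqrt{1-4t/s^2}\big)\in(\tfrac12,1).$$
Therefore the radial map $y\mapsto y_0+\lambda(s)(y-y_0)$ sends $Y_+\cap\{s>2\sqrt t\}$ into $Y_-$. Since $(s\lambda(s))'\ge1$, this map is injective and has Jacobian at least $2^{-(d-2)}$. We conclude that
$$\mu_+(K)\le2^{d-2}\mu_-(K)+Ct^{(d-1)/2}.$$

Let $\mu=(\mu_++\mu_-)/2$ and $e=\int|f-g_*|\,d\mu$. Lemma 6 with $T=c_*t^2$ gives
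$$T-2e\le2^{d-1}e+CNt^{(d-1)/2}\,T .$$
Choose $t=cN^{-2/(d-1)}$ so that the last term is at most $T/2$. Then $\mu=\mu_N$ depends only on $N$ and $d$, and
$$\int|f-g_*|\,d\mu_N\ge c\,N^{-4/(d-1)} \tag{6}$$
for every softmax average with at most $N$ terms and nonnegative values. In particular, $N(g_*,\varepsilon)\ge c\,\varepsilon^{-(d-1)/4}$.

**Step 2: The term $\varepsilon^{-d/\alpha}$.** For an integer $L\ge1$ put $h=1/(2L)$ and
$$g(x)=T\prod_i\cos^2\!\Big(\frac{\pi x_i}{2h}\Big),\qquad T=ch^\alpha .$$
For small $c$, this function belongs to $\mathcal H^\alpha$. Let $\mu_+$ count the points of $2h\mathbb Z^d$ in the cube, where $g=T$. Let $\mu_-$ count the other points of $h\mathbb Z^d$ in the cube, where $g=0$.

Suppose a convex set $K$ contains a point $p_0$ of the first kind. Every other such point of $K$ is uniquely of the form $p_0+2jhv$, with $j\ge1$ and $v$ a primitive integer vector. Map it to $p_0+(2j-1)hv$, which is a point of $K$ of the second kind. This map is injective, so $\mu_+(K)\le\mu_-(K)+1$. Lemma 6 gives
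$$(L+1)^d(T-\varepsilon)\le(2L+1)^d\varepsilon+N(g,\varepsilon)\,T .$$
For small $\varepsilon$, take the largest $L$ with $T\ge2^{d+2}\varepsilon$. Then $N(g,\varepsilon)\ge(L+1)^d/2\ge c\,\varepsilon^{-d/\alpha}$. For the remaining $\varepsilon$, the bound $N(g,\varepsilon)\ge1$ suffices. ∎

### B.3 The main construction

**Proposition 2.** *Let $\alpha>1$ and $0<\varepsilon\le1$. Suppose that $G\ge\varepsilon$ satisfies (N1) and (N2). Then there is a softmax average with at most $C\varepsilon^{-\kappa}$ terms, values in $(0,C]$ and polynomial magnitude that is within $C\varepsilon$ of $G$ on $Q_0=[-\frac12,\frac12]^d$.*

*Proof.* **Step 1: Heights and cube sizes.** Let $\Gamma\ge1$ be a constant that bounds $G$ on $[-1,1]^d$, and put $\gamma_k=\Gamma2^{-\sigma k}$. Let $J\ge1$ be the least integer with $\gamma_J<\varepsilon$. Then $\gamma_J\ge\varepsilon/16$ and $2^J\asymp\varepsilon^{-1/\sigma}$. Set
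$$\theta=\frac{\sigma}{2\alpha(d+4)},\qquad\omega=2^{-J-1}.$$

Cubes of side $2^{-k}$ at height $\gamma_k$ would give the right number of terms. To keep the magnitude polynomial, we refine the cubes less often. Put $a_0=J$ and $a_{i+1}=\lfloor(1-\theta)a_i\rfloor$, stopping at $0$. For $0\le k\le J$, let $a(k)$ be the largest $a_i\le J-k$, and put $r_k=2^{a(k)-J}$. The sequence $r_k$ is nonincreasing, with $r_0=1$ and $r_J=2^{-J}$. Moreover,
$$2^{-k-\theta(J-k)-1}\le r_k\le2^{-k},\qquad\sum_ia_i\le J/\theta. \tag{7}$$

The cubes of *stage* $k$ are the dyadic subcubes $Q$ of $Q_0$ with side $r_k$. A cube that occurs at several stages is treated separately at each. Its *children* are the cubes of stage $k+1$ that it contains. Write $Q^+=Q+[-\omega,\omega]^d$, which is an $r_k$-cube.

A cube of stage $k\ge1$ is

- *high* if $\min_{Q^+}G>\gamma_k$;
- *flat* if it is not high and $\max_{Q^+}G\le2\min_{Q^+}G$;
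- *active* otherwise.

We declare $Q_0$ active at stage $0$. All cubes of stage $J$ are high. By Lemma 5, stage $k$ has at most $Cr_k^{1-d}$ active cubes.

For an active cube $Q$ of stage $k$, let $H_Q$ and $K_Q$ be given by Lemma 4 with $S=Q^+$ and $\gamma=\gamma_k$. There is a constant $C_1\ge1$ such that
$$G\le C_1\gamma_{k+1}\quad\text{on }3K_Q. \tag{8}$$

**Step 2: Local approximants.** Put
$$W_k=2^{4\theta(J-k)}+r_k^d\,\varepsilon^{-d/\alpha}.$$
For a cube $Q$ of stage $k\ge1$ we construct two kinds of approximant. Each has at most $CW_k$ terms, values in $(0,C]$, polynomial magnitude and error at most $C\varepsilon$ on the indicated set.

The *shell approximant* is accurate on $Q^+\cap\{\gamma_k\le G\le C_1\gamma_k\}$. If this set is empty, take the constant $1$. Otherwise apply Lemma 4 with $\gamma=C_1\gamma_k$, and write the resulting parallelepiped as $x_0+U[-1,1]^d$. Here $\|U\|\le Cr_k$ and $\|U^{-1}\|\le Cr_k^{-\sigma}\le C/\varepsilon$. The function $F(y)=G(x_0+Uy)/\gamma_k$ is bounded by a constant on $[-1,1]^d$, and
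$$[F]_\alpha\le b:=Cr_k^\alpha/\gamma_k\le C.$$
Apply Lemma 3 on $\{F\ge1\}$ with $\eta=\varepsilon/(16\gamma_k)$, and undo the scaling.

If $Q$ is flat, the *flat approximant* is accurate on all of $Q^+$. Put $\bar\gamma=\max_{Q^+}G$. Then $\varepsilon\le\bar\gamma\le2\gamma_k$, and $\bar\gamma\ge cr_k^\alpha$ by Lemma 5. Rescale $Q^+$ to $[-1,1]^d$, and apply Lemma 3 to $G/\bar\gamma\ge1/2$ with $\eta=\varepsilon/\bar\gamma$ and $b=Cr_k^\alpha/\bar\gamma$.

**Step 3: Recursive aggregation.** By downward induction on the stage, we construct for each active $Q$ a softmax average $f_Q$ that approximates $G$ on $Q^+\cap3K_Q$. Each gluing for $Q$ uses Lemma 2 with $\Omega=3K_Q$ and $\zeta=\varepsilon/J$.

Let $Q$ have stage $k$. For each child $Q'$ we first build an approximant $\tilde f_{Q'}$ on $Q'^+\cap3K_Q$.

- If $Q'$ is high, use its shell approximant. This is valid by (8).
- If $Q'$ is flat, use its flat approximant.
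- If $Q'$ is active, write $K_{Q'}=\{\max_i|\xi_i|\le1\}$. Glue $f_{Q'}$, with gate $0$, to $2d$ copies of the shell approximant of $Q'$, with gates $\pm\xi_i-2$.

To check the last case, let $x\in Q'^+\cap3K_Q$. If the gate $0$ is live, then $x\in3K_{Q'}$, so $f_{Q'}$ is accurate at $x$. If another gate is live, then $|\xi_i(x)|\ge1$ for some $i$. Thus $x\notin H_{Q'}$ and $G(x)>\gamma_{k+1}$. Together with (8), this shows that the shell approximant is accurate at $x$.

If $Q$ has one child, put $f_Q=\tilde f_{Q'}$. Otherwise glue the $\tilde f_{Q'}$ with Voronoi gates of margin $\omega$ at the centers of the children.

A child that is live at $x\in Q^+$ satisfies $x\in Q'^+$. Indeed, suppose some coordinate of $x$ lies more than $\omega$ beyond a face of $Q'$. Then $Q'$ has a neighbor in $Q$ across this face. The squared distance from $x$ to the neighbor's center is smaller by more than $2r_{k+1}\omega>\omega^2$, which contradicts (2).

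At the root, $H_{Q_0}=Q_0^+$. Each local approximant passes through at most $2J$ gluings. So $f_{Q_0}$ has error at most $C\varepsilon+2J\zeta\le C\varepsilon$ on $Q_0$.

**Step 4: Number of terms.** The number of cubes of stage $k$ with an active parent is at most
$$Cr_{k-1}^{1-d}(r_{k-1}/r_k)^d\le C2^{-k}r_k^{-d}.$$
Each contributes at most $2d$ local approximants. By (7), the total number of terms is at most
$$C\sum_{k=1}^J2^{-k}r_k^{-d}W_k\le C\sum_{k=1}^J2^{(d-1)k}\,2^{\frac{\sigma}{2\alpha}(J-k)}+C\varepsilon^{-d/\alpha}.$$
For $d\ge2$ we have $\sigma/(2\alpha)\le1/2<d-1$, so the sum on the right is at most $C2^{(d-1)J}\le C\varepsilon^{-(d-1)/\sigma}$. For $d=1$ it is at most $C\varepsilon^{-1/(2\alpha)}$. In both cases the total is at most $C\varepsilon^{-\kappa}$.

**Step 5: Parameter bounds.** We use the degree-one case of the Brudnyi–Ganzburg inequality [15]. For convex bodies $H'\subset H$ and affine $\ell$, it states that
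$$\sup_H|\ell|\le4d\,\frac{|H|}{|H'|}\,\sup_{H'}|\ell|. \tag{9}$$
All the sets $3K_Q$ lie in a fixed ball. Let $\Pi\le C\varepsilon^{-C}$ bound the scores of all local approximants on this ball, and also the logarithmic term in every use of Lemma 2. Let $\Lambda_Q$ be $\Pi$ plus the largest absolute score of $f_Q$ on $H_Q$.

For an active child $Q'$ we have $H_{Q'}\subset H_Q$. Put $R=|H_Q|/|H_{Q'}|\ge1$. By (9), on $3K_Q$ the scores of $f_{Q'}$ are bounded by $CR\Lambda_{Q'}$, and the gates $\pm\xi_i-2$ by $CR$. Lemma 2 then bounds the scores of $\tilde f_{Q'}$ on $3K_Q$ by $CR^2\Lambda_{Q'}$.

A Voronoi gluing multiplies the largest of these bounds by at most $C(r_k/\omega)^2\le C4^{a(k)}$. Along a branch of the recursion, such a gluing occurs at most once for each $a_i$. The ratios $R$ telescope along the branch, and every $|H_Q|$ lies between $c\varepsilon^d$ and $2^d$. Hence
$$\Lambda_{Q_0}\le C^J\,4^{J/\theta}\,\varepsilon^{-2d}\,\Pi\le C\varepsilon^{-C}.$$
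The scores are polynomially bounded on $Q_0$, so their coefficients are too. ∎

### B.4 Upper bounds in Theorem 1 and Corollary 1

It suffices to achieve error $C\varepsilon$. For $\alpha\le1$, glue the constants $g(c_i)$ over an $\varepsilon^{1/\alpha}$-net of the cube, using Voronoi gates of margin $\varepsilon^{1/\alpha}$. This is the construction of [1, Lemma 1]. From now on, let $\alpha>1$.

**Step 1: Nonnegative targets.** We show that the conclusion of Proposition 2 holds for every $u\ge0$ with $\|u\|_\alpha\le C$ on $\mathbb R^d$. After dividing by a constant, assume $\|u\|_\alpha\le1$. Put $G=u+\varepsilon$ and
$$s(x)=\max_{0\le k\le m}\|D^kG(x)\|^{1/(\alpha-k)},\qquad G_x(y)=s(x)^{-\alpha}\,G(x+s(x)y).$$
Then $\varepsilon^{1/\alpha}\le s(x)\le C$, $[G_x]_\alpha\le1$ and $\max_k\|D^kG_x(0)\|=1$. For $|y|\le1$ and $k\le m$, Taylor's theorem gives
$$\|D^kG_x(y)-D^kG_x(0)\|\le C|y|^{\alpha-m}.$$
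So there is a constant $c_1\le1$ such that
$$\tfrac12s(x)\le s(x')\le2s(x)\qquad\text{whenever }|x'-x|\le c_1s(x). \tag{10}$$

Choose $q$ and a unit vector $e$ with $|\partial_e^qG_x(0)|=1$. The map $e'\mapsto\partial_{e'}^qG_x(0)$ is $C$-Lipschitz on the sphere. After decreasing $c_1$, we can therefore choose unit vectors $e_1,\dots,e_d$ near $e$, with determinant bounded away from zero, such that $|\partial_{e_i}^qG_x(y)|\ge1/2$ for $|y|\le c_1$. Put $c_2=c_1/(16\sqrt d)$. Then $y\mapsto G_x(16c_2y)$ satisfies (N1) and (N2), with constants independent of $x$.

Take a maximal family of disjoint balls $B(x_j,c_2s_j)$, where $x_j\in Q_0$ and $s_j=s(x_j)$. The family is finite, and $\sum_js_j^d\le C$. Apply Proposition 2 to $G_{x_j}(16c_2\,\cdot)$ with accuracy $\varepsilon/s_j^\alpha\le1$, which is also a lower bound for this function. Undoing the scaling gives an approximant of $G$ with at most $C(s_j^\alpha/\varepsilon)^\kappa$ terms. Its error is at most $C\varepsilon$ within distance $8c_2s_j$ of $x_j$.

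Glue these approximants with Voronoi gates of margin $c_2\varepsilon^{1/\alpha}$. By maximality and (10), each $x\in Q_0$ has a center within $3c_2s(x)$. By (2) and (10), every live center satisfies $|x-x_j|\le4c_2s(x)\le8c_2s_j$. So the error is at most $C\varepsilon$. Since $\alpha\kappa\ge d$, the number of terms is at most
$$C\varepsilon^{-\kappa}\sum_js_j^{\alpha\kappa}\le C\varepsilon^{-\kappa}.$$

**Step 2: Values in the range.** Let $g\in\mathcal H^\alpha$, $a=\inf g$ and $w=\sup g-a\le2$. If $w\le\varepsilon$, one sample suffices. Otherwise put $\lambda=c_3w^{1/\alpha}$ and, for $x_0\in[0,1]^d$,
$$\tilde g(y)=\frac{g(x_0+\lambda y)-a}{w}\in[0,1].$$
By interpolation, $\|\tilde g\|_\alpha\le C$ and $|\nabla\tilde g|\le Cc_3$. Fix $c_3\le1$ so small that $\tilde g$ oscillates by at most $1/4$ on $Q_0$. Replacing $\tilde g$ by $1-\tilde g$ if necessary, assume $\tilde g\le3/4$ on $Q_0$.

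Fix a smooth $\Phi\ge0$ on $[0,1]$ with $\Phi(t)=t/(1-t)$ for $t\le3/4$. Step 1, with accuracy $\varepsilon/w$, gives an approximant $f$ of $\Phi\circ\tilde g$ with scores $\ell_i$ and values $v_i>0$. Then $f/(1+f)$ is within $C\varepsilon/w$ of $\tilde g$ on $Q_0$. It is itself a softmax average, with scores $\ell_i+\log(1+v_i)$ and values $v_i/(1+v_i)\in(0,1)$.

After the normalization is undone, all values lie in $(a,a+w)$. By continuity of $g$, they are samples of $g$. Let $x_0$ range over a $\lambda/4$-net of the cube with at most $C\lambda^{-d}$ points, and glue with margin $\lambda/4$. Live centers are within $\lambda/2$, so the error is at most $C\varepsilon$. The number of terms is at most
$$C\lambda^{-d}(w/\varepsilon)^\kappa\le Cw^{\kappa-d/\alpha}\varepsilon^{-\kappa}\le C\varepsilon^{-\kappa}.$$
Steps 1 and 2 use two levels of gluing, with $\zeta$ comparable to the accuracy, and rescalings by polynomially bounded factors. The magnitude therefore stays polynomial. This proves Theorem 1. ∎

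**Step 3: Samples inside the cube.** Since $g$ is Lipschitz, it suffices to approximate it on $[\varepsilon,1-\varepsilon]^d$ and then compose with the affine contraction of $[0,1]^d$ onto that cube.

Use the nodes $t_k=\frac12(0.9)^k$ and $1-t_k$, for $k\ge0$, stopping at the first $t_k\le\varepsilon$. Their product grid has $O(\log^d(1/\varepsilon))$ points. Put $\tau(t)=\min\{t,1-t\}$, and take Voronoi gates of margin $\varepsilon/10$. By the coordinatewise form of (2), a grid point $p$ that is live at $x\in[\varepsilon,1-\varepsilon]^d$ satisfies $|x_i-p_i|\le\tau(p_i)/2$ for all $i$.

Fix a smooth, compactly supported $\chi:\mathbb R\to[-1,1]$ that equals the identity on $[-\frac12,\frac12]$. The function
$$y\mapsto g\big((p_i+\tau(p_i)\chi(y_i))_{i\le d}\big)$$
has bounded $C^\alpha$ norm on $\mathbb R^d$ and takes values in $g([0,1]^d)$. Approximate it on $Q_0$ by Theorem 1, undo the scaling, and glue over $p$. This proves the upper bound in Corollary 1. The lower bounds persist because restricting the sample points can only increase $N(g,\varepsilon)$. ∎

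### B.5 Proof of Theorem 3

**Part 1.** For $p\in\mathcal M$, let $\pi_p:\mathbb R^{\bar d}\to\mathbb R^d$ be the orthogonal projection onto the tangent plane, in coordinates centered at $p$. By compactness there is $r>0$ with the following property for every $p$. The map $\pi_p$ is a chart on a neighborhood of $\mathcal M\cap B(p,r)$ in $\mathcal M$, and the image of this chart contains $[-2r,2r]^d$. Call its inverse $\varphi_p$.

Apply Theorem 1 on $Q_0$ to $y\mapsto g(\varphi_p(2r\chi(y)))$, with $\chi$ acting coordinatewise. Compose the result with the affine map $\pi_p/(2r)$. This gives an ambient softmax average that samples $g$ and is accurate on $\mathcal M\cap B(p,r)$. Glue over a fixed $r/2$-net of $\mathcal M$, with margin $r/2$.

**Part 2.** Place a scaled copy of the cube inside the flat piece. Transfer the targets of Appendix B.2 to it, and extend them to $\mathcal M$ with a nonnegative cutoff. Ambient affine scores restrict to affine scores on this cube, so both lower bounds apply.

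**Part 3.** Embed $(\mathbb R/2\pi\mathbb Z)^d$ using the coordinates
$$\tfrac12(1+\cos\langle k,x\rangle),\qquad\tfrac12(1+\sin\langle k,x\rangle),\qquad k\in\mathbb Z^d,\quad0<\|k\|_1\le\max\{m,1\}.$$
Every trigonometric polynomial of degree at most $m$ is then an ambient affine function.

Take an $h$-net $\{x_j\}$ with $h=\varepsilon^{1/\alpha}$ and $O(h^{-d})$ points. Let $p_j$ be the Taylor polynomial of $g$ of degree $m$ at $x_j$ in the local coordinates $\sin(x_i-x_{j,i})$. It is ambient affine, and $|g-p_j|\le C_2\varepsilon$ within ambient distance $2h$ of $x_j$.

Apply Corollary 1 in dimension one, with smoothness $2/\theta$, to the identity on $[0,1]$. This gives a softmax average $\phi$ with $O(\varepsilon^{-\theta})$ terms, values in $[0,1]$, and $|\phi(t)-t|\le\varepsilon$ on $[0,1]$. Write the range of $g$ as $[a,a+w]$. Then
$$f_j=a+w\,\phi\Big(\frac{p_j-a+C_2\varepsilon}{w+2C_2\varepsilon}\Big)$$
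is an ambient softmax average that samples $g$. Its error is at most $C\varepsilon$ within distance $2h$ of $x_j$. Voronoi gluing with margin $h$ gives $O(\varepsilon^{-d/\alpha-\theta})$ terms in total. ∎

## C Proof of the generalization result

**Step 1: Upper bound.** Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$ [1, Lemma 8]. So changing all $(d+2)N$ parameters by at most $\delta$ changes a member of $\mathcal F_N$ by at most $C\delta$ on the cube. The covering numbers therefore satisfy
$$\log\mathcal N(\eta,\mathcal F_N,\|\cdot\|_\infty)\le CN\log(2N/\eta),\qquad0<\eta\le1 .$$
For bounded labels and a bounded class with this entropy, the least squares oracle inequality ([1, Lemma 10], integrated over its tail parameter) gives
$$\mathbb E\|f_{\mathcal S}-f_\rho\|_\rho^2\le C\Big(\inf_{f\in\mathcal F_N}\|f-f_\rho\|_\rho^2+\frac{N\log(2nN)}n\Big).$$
For sufficiently large $A$, Theorem 1 bounds the infimum by $CN^{-2/\kappa}$. With $N=\lceil n^{d/(2\alpha+d)}\rceil$, the right side is at most
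$$C\Big(n^{-\frac{2\min\{\alpha,\alpha^*\}}{2\alpha+d}}+n^{-\frac{2\alpha}{2\alpha+d}}\log n\Big).$$
This proves both upper bounds.

**Step 2: Lower bound.** If $\alpha>\alpha^*$, then $d\ge2$. Draw the input from the measure $\mu_N$ in (6), and let the label be Bernoulli with mean $g_*(x)$. This distribution belongs to $\mathcal P_\alpha$. By (6) and Cauchy–Schwarz, every softmax average $f$ with at most $N$ terms and nonnegative values satisfies
$$\|f-f_\rho\|_\rho^2\ge cN^{-8/(d-1)}\ge c\,n^{-\frac{2\alpha^*}{2\alpha+d}} .$$
This holds for every realization of the sample, and completes the proof of Theorem 2. ∎
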